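# How Many Classes Can Sparse Representation Classification Separate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the sparse representation classifier (SRC) on subspace data usually require independent subspaces or a representation drawn entirely from the correct class. We determine how many classes SRC can handle when both requirements fail. For random $d$-dimensional subspaces of $\mathbb R^m$ with $N$ observations each, the error of SRC by $\ell1$ minimization jumps from zero to one when the total sample size reaches $mN^{(1+o(1))m/d}$. SRC by screening has the same threshold at sparsity level $m/2$, but at its default sparsity level it is inconsistent throughout our regime. We find the threshold at every intermediate level. At some of these levels the angle rule ranks the correct class first, while the magnitude rule, applied to the same coefficients, ranks it last.

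## 1 Introduction

The sparse representation classifier [1] writes a testing observation as a combination of a few training observations, then picks the class whose share of the combination fits best. The original version selects the observations by $\ell1$ minimization and measures fit by the magnitude of the residual.

Shen, Chen, Dong and Priebe [2] select by correlation screening and measure fit by an angle. They argue that correct classification should not require perfect variable selection, and their experiments show similar errors for the two versions. Their consistency theorem for subspace data assumes an *angle condition*: the class subspaces are linearly independent. This allows at most $m/d$ classes of dimension $d$ in $\mathbb R^m$. We ask how many more classes can be added before SRC breaks down, and whether the two versions break down together.

The closest results for dependent subspaces prove that the representation uses only the correct class. See [3], [4], [6] for $\ell1$ minimization, [5] for the application to SRC, and [7] for correlation thresholding and its least squares variant. For random subspaces with $N=\rho d+1$ points each and $n$ points in all, Soltanolkotabi and Candès [4, Theorem 1.2] obtain this property when
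$$\log n<\frac{c^2(\rho)}{12}\,\frac md\,\log\rho ,\tag{1}$$
where $c(\rho)>0$ can be taken to be $1/\sqrt8$ for large $\rho$. Such conditions say nothing once wrong classes enter the representation, and they cannot apply when $N<d$. The number of subspaces that an optimal classifier can distinguish under noise is studied in [8].

We show that the condition for correct classification is, to first order,
$$\log\frac nm<\frac md\log N .\tag{2}$$
The constant is sharp, and $N<d$ is allowed. For fixed $\rho$, the exponent exceeds that in (1) by a factor of order $\log d$. Section 2 recalls the algorithms. Section 3 gives the thresholds for $\ell1$ minimization and for screening, and then separates the two classification rules. Section 4 works out an example, and Section 5 contains the proofs.

## 2 Preliminary

### Notations

The training matrix $\mathcal X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ has unit columns, each labeled by one of $K$ classes. The testing observation is a unit vector $x$ with unknown label $y$. We write $\mathcal X_k$ and $\beta_k$ for the columns and coefficients of class $k$, and call $u_k=\mathcal X_k\beta_k$ the *contribution* of that class. The Euclidean norm is $\|\cdot\|$, and $\theta(\cdot,\cdot)$ is the angle between vectors, with $\theta(x,0)=\pi/2$.

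The error of a classifier $g$ is $L(g)=\mathrm{Prob}(g(x)\ne y)$. We call $g$ consistent if $L(g)\to0$.

### The Two Algorithms

**Algorithm 1 ($\ell1$ minimization and magnitude rule).** Given $\epsilon\in[0,1)$, minimize $\|\beta\|_1$ subject to $\|x-\mathcal X\beta\|\le\epsilon$. Take a minimizer $\hat\beta$ with at most $m$ nonzero entries; one always exists. Output
$$g^{\ell1}(x)=\arg\min_k\|x-u_k\|.$$

**Algorithm 2 (screening and angle rule).** Keep the $s$ columns with the largest $|x_i^Tx|$, and regress $x$ on them by least squares. Output
$$g^{scr}(x)=\arg\min_k\theta(x,u_k).$$

Ties go to the smallest label. The default in Algorithm 2 of [2] is $s=\min\{n/\log n,m\}$.

## 3 Main Results

### 3.1 The Model and Its Load

We use the fully random model of [4]. It is a latent subspace mixture in the sense of [2], with random transformations and equal class sizes.

**Definition (Random Subspace Mixture Model).** Let $W_1,\dots,W_K$ be uniformly distributed $m\times d$ matrices with orthonormal columns. Class $k$ has training observations $W_kU_{k1},\dots,W_kU_{kN}$, so $n=KN$. The label $y$ is uniform, and $x=W_yU$. The latent vectors $U_{ki}$ and $U$ are uniform on the unit sphere of $\mathbb R^d$. All these choices are independent.

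Throughout, $d\to\infty$, and for a fixed $c_0\in(0,1)$,
$$(1+c_0)d\le m\le d^{2-c_0},\qquad d^{c_0}\le N\le d^{1+o(1)}.\tag{3}$$

**Definition (Load).** The load is
$$\xi=\lim\frac{d\,\log(n/m)}{m\,\log N},$$
which we assume exists and lies in $(0,\infty)$.

Equivalently, $n=mN^{(\xi+o(1))m/d}$. Under (3), both the angle condition and condition (1) eventually fail at every positive load.

### 3.2 The Threshold for $\ell1$ Minimization

**Theorem 1.** *Fix $\epsilon\in[0,1)$.*

- *If $\xi<1$, then $L(g^{\ell1})\to0$, although $\|\hat\beta_y\|_1/\|\hat\beta\|_1\to0$ in probability.*
- *If $\xi>1$, then $\mathrm{Prob}(\hat\beta_y=0)\to1$ and $L(g^{\ell1})\to1$.*

So SRC can be right while almost all its coefficient mass lies on wrong classes. The symmetric convex hull of the wrong observations acts, near the direction of $x$, like a ball of radius $h=\sqrt{2\log(n/m)/m}$. A correct observation is useful when its correlation with $x$ exceeds $h$. There are $N^{1-\xi+o(1)}$ such observations, far more than in any single wrong class.

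For comparison, consider the nearest neighbor rule in absolute correlation. By Lemma 1(i) below, its threshold is (2) with $\log n$ in place of $\log(n/m)$. When $m/d$ is bounded, SRC therefore handles $m^{1+o(1)}$ times as many classes.

These thresholds belong to the algorithms. When $N\ge d$, the nearest subspace rule is almost surely correct in this noiseless model.

### 3.3 The Threshold for Screening

Let $c_0m\le s\le m$, and assume that the following limit exists:
$$b=\lim\frac{\log\{m/(m-s+1)\}}{\log N}.$$

**Theorem 2.**

- *If $\xi+b<1$, then $L(g^{scr})\to0$.*
- *If $\xi+b>1$, then $\liminf L(g^{scr})\ge1/2$.*
- *If $\xi>1$, the error after screening tends to one under either classification rule.*

If $s/m$ tends to a constant below one, then $b=0$ and screening has the same threshold as $\ell1$ minimization.

At positive load, however, $n/\log n\gg m$, so the default is $s=m$. Then $b\ge1$ along every subsequence on which it exists. Hence *Algorithm 2 with its default sparsity level is inconsistent at every positive load*. The real data experiments of [2] all have $n/\log n<m$ and do not meet this case.

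The cause is the familiar instability of nearly square least squares problems [9]. Theorem 1 shows that $\ell1$ minimization escapes it even at $\epsilon=0$, where it also represents $x$ exactly.

### 3.4 Separation Between Angle Rule and Magnitude Rule

By [2, Theorem 1], the two rules agree when different classes are exactly orthogonal. In our model, all inner products between observations of different classes are $o(1)$ with probability tending to one. This does not make the rules agree.

**Theorem 3.** *Suppose $\xi+b<1$, so that the angle rule is consistent. Apply the magnitude rule to the coefficients of Algorithm 2.*

- *If $(m-s)\log(n/m)/m\to\infty$, the magnitude rule is also consistent.*
- *If $(m-s)\log(n/m)/m\to0$, then with probability tending to one the correct class has strictly the largest residual among all $K$ classes.*

The correct class owns the most screened columns, so its contribution collects the most regression noise. In the second case this noise makes the contribution too long, although its direction is still the best.

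## 4 A Worked Example

Take $m=2d$, $N=d$ and $K=\lfloor d^{\omega}\rfloor$ with $\omega>0$, so that $\xi=\omega/2$. The angle condition permits only two classes. The following table is computed from Section 3, not simulated.

| Selection | Rule | Consistent for | Inconsistent for |
|---|---|---|---|
| Nearest neighbor | – | $\omega<1$ | $\omega>1$ |
| $\ell1$, any fixed $\epsilon$ | magnitude | $\omega<2$ | $\omega>2$ |
| Screening, $s=m/2$ | either | $\omega<2$ | $\omega>2$ |
| Screening, $s=m-\lfloor m^{3/4}\rfloor$ | angle | $\omega<3/2$ | $\omega>3/2$ |
| Screening, default $s$ | angle | no $\omega$ | every $\omega$ |

In the fourth row, switching to the magnitude rule sends the error from zero to one for every $\omega<3/2$. The theorems do not cover the boundary values of $\omega$.

## 5 Proofs

Relabel the classes so that $y=1$, except where ties are discussed. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may depend on the fixed parameters and may change between occurrences. Put
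$$\lambda=\log(n/m),\qquad h=\sqrt{2\lambda/m},\qquad J=N^{1-\xi},\qquad t_i=x^Tx_i .$$
By (3),
$$\lambda\asymp\log n,\qquad c\log d\le\lambda\le d^{1-c},\qquad dh^2/2=(\xi+o(1))\log N .$$
Fix $a_0\in(1/2,1)$ with $a_0^3(1+c_0)>1$. Then
$$Ne^{-a_0^3\lambda}\le Jd^{-c},\qquad Jh^2\le d^{-c}.\tag{4}$$

We use the following standard facts; see [12] for (F1)–(F3) and [13] for (F4).

**(F1)** If $V$ is uniform on the unit sphere of $\mathbb R^p$, then $\mathrm{Prob}(|V_1|\ge u)\le2e^{-pu^2/2}$. This probability equals $e^{-(1+o(1))pu^2/2}$ when $u\to0$ and $pu^2\to\infty$. For a fixed unit vector $v$ and $\delta\in(0,1)$, we have $\|W_k^Tv\|^2\in(1\pm\delta)d/m$ with probability at least $1-2e^{-c\delta^2d}$.

**(F2)** Let a $p\times j$ matrix, with $j=o(p)$, have independent columns that are uniform unit vectors or $N(0,I/p)$ vectors. For fixed $\delta\in(0,1)$ and large $p$, its singular values lie in $1\pm\delta$ with probability at least $1-2e^{-c\delta^2p}$.

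**(F3)** (Talagrand's comparison inequality.) Let $T\ni0$ be contained in $B$ times the symmetric convex hull of $2N$ unit vectors. Suppose $Y_0=0$ and $Y_w-Y_{w'}$ has subgaussian norm at most $A\|w-w'\|$ on $T$. Then $\sup_T|Y_w|\le CAB(\sqrt{\log N}+t)$ with probability at least $1-2e^{-t^2}$.

**(F4)** Let $G$ be an $(m-1)\times s$ standard Gaussian matrix, with $s\le m$. The least squares coefficient vector $\gamma$ of its first column on the others is distributed as a standard Gaussian vector divided by an independent $\chi_{m-s+1}$. If $s<m$, the first row of $M=(G^TG)^{-1}$ is $M_{11}(1,-\gamma^T)$, and $1/M_{11}\sim\chi^2_{m-s}$.

### Theorem 1 Proof

We need three lemmas. Let $n_k(a)$ count the observations of class $k$ with $|t_i|\ge ah$.

**Lemma 1.** *For each fixed $a>0$, the following hold w.h.p.*

*(i) The largest $|t_i|$ is $(1+o(1))\sqrt{2\log N/d}$ within class 1 and $(1+o(1))\sqrt{2\log n/m}$ outside it. Both are $O(h)$.*

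*(ii) $n_1(a)=N^{1-a^2\xi+o(1)}$ if $a^2\xi<1$, and $n_1(a)=0$ if $a^2\xi>1$.*

*(iii) $\sum_{k>1}n_k(a)$ exceeds $m$ if $a<1$, and is $o(m)$ if $a>1$.*

*(iv) $\max_{k>1}n_k(a_0)\le C+Ne^{-a_0^3\lambda}$.*

*(v) If $a<1$, then for every $k$ and every unit vector $v$, some $x_i$ outside classes $1$ and $k$ has $|v^Tx_i|\ge ah$.*

*Proof.* Since $\log K=o(d)$, w.h.p. $\|W_k^Tx\|^2=(1+o(1))d/m$ for all $k>1$. Condition on such $x,W_1,\dots,W_K$. The $t_i$ are then independent. For $u\asymp h$, (F1) shows that $\mathrm{Prob}(|t_i|\ge u)$ is $e^{-(1+o(1))du^2/2}$ in class 1 and $e^{-(1+o(1))mu^2/2}$ elsewhere. Markov's and Chebyshev's inequalities give (i)–(iii).

For (iv), take $j=\lceil C+Ne^{-a_0^3\lambda}\rceil$ with $C$ large. Then
$$\mathrm{Prob}(n_k(a_0)\ge j)\le\big(eNe^{-(a_0^2+o(1))\lambda}/j\big)^j\le e^{-c\lambda j}\le n^{-2},$$
and a union bound over $k$ applies.

For (v), drop the conditioning and split the wrong classes into two groups of at least $K/3$ classes each. It suffices to find the required $x_i$ in each group. Fix a group, a unit vector $v$, and $a'\in(a,1)$. By (F1), except with probability $e^{-cKd}$, at least half the classes in the group have $\|W_k^Tv\|^2\ge a'd/m$. Given the $W_k$, their observations independently satisfy $|v^Tx_i|\ge a'h$ with probability at least $e^{-(a'+o(1))\lambda}$. The probability of finding no such observation is therefore at most
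$$e^{-cKd}+\exp\{-\tfrac n6e^{-(a'+o(1))\lambda}\}\le\exp(-m^{1+c}).$$
Here we used $Kd\ge nd^{-o(1)}$ and $n=me^\lambda$. Take a union bound over a $1/m$-net of size $(3m)^m$, and note that $1/m=o(h)$. ∎

The next lemma uses Šidák's inequality in the manner of Gluskin [10].

**Lemma 2.** *Let $v_1,\dots,v_\ell$ be unit vectors in $\mathbb R^p$, and let $z$ be uniform on the unit sphere. Let $a\in[1/2,1)$ and $t,u>0$, and suppose $q=e^{-apu^2/2}\le1/2$. With probability at least $1-e^{-t}-e^{-(1-a)^2p/4}$, there is a vector $v$ with*
$$\max_i|v^Tv_i|\le u,\qquad\|z-v\|^2\le16(\ell q+t)/p .$$

*Proof.* Write $z=g/\|g\|$ with $g$ standard Gaussian, and let $P=\{w:\max_i|w^Tv_i|\le u\sqrt{ap}\}$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [14]. Hence $\mathrm{Prob}(g\in P)\ge e^{-2\ell q}$.

Maurey's inequality [15] states that $E\exp\{\mathrm{dist}(g,P)^2/4\}\le1/\mathrm{Prob}(g\in P)$. Thus $\mathrm{dist}(g,P)^2\le8\ell q+4t$ except with probability $e^{-t}$. Also $\|g\|^2\ge ap$ except with probability $e^{-(1-a)^2p/4}$. Take for $v$ the point of $P$ nearest to $g$, divided by $\|g\|$. ∎

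Define the *gain* of a vector $u$ by
$$\Gamma(u)=x^Tu-\tfrac12\|u\|^2=\tfrac12(1-\|x-u\|^2).$$
The magnitude rule picks the class of largest gain.

Let $\mathcal X^{(k)}$ consist of the observations outside classes 1 and $k$; in particular $\mathcal X^{(1)}$ consists of all wrong observations. By duality,
$$f_k(z):=h\min\{\|\beta\|_1:\|z-\mathcal X^{(k)}\beta\|\le\epsilon\}
=\max\{v^Tz-\epsilon\|v\|:\|v^T\mathcal X^{(k)}\|_\infty\le h\}.\tag{5}$$

Apply Lemma 2 to $x$ and all wrong observations, with $u=h/a$ and $t=\log n$. Since $ne^{-\lambda/a}=o(m)$, it gives a vector $v$ with $\|x-v\|=o(1)$ such that $av$ is feasible in (5) for every $k$. Let $a\uparrow1$ slowly, here and in Lemma 1(v). We obtain a deterministic sequence $\eta\to0$, with $\eta\ge1/\log d$, such that for $r=\eta^2$, w.h.p. and for all $k$,
$$\text{every feasible }v\text{ has }\|v\|\le1+r,\qquad f_k(x)\ge1-\epsilon-r.\tag{6}$$

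The first part of (6) makes $f_k$ a $(1+r)$-Lipschitz function. It also implies that any maximizer $v$ in (5) satisfies
$$\|v-z\|=O(\eta)\quad\text{whenever }|\|z\|-1|\le4r\text{ and }f_k(z)\ge1-\epsilon-10r.\tag{7}$$
Indeed, $\|v\|(\|z\|-\epsilon)\ge f_k(z)$ gives $\|v\|\ge1-O(r)$. Then $v^Tz=f_k(z)+\epsilon\|v\|\ge1-O(r)$, so $\|v-z\|^2=O(r)$.

For any coefficients, write $\rho_k=h\|\beta_k\|_1$ and $D_k=\rho_k+\|u_k\|^2$.

**Lemma 3.** *W.h.p., for all $k>1$ and all $\beta_1,\beta_k$ with $\rho_1+\rho_k\le2$ and $\|u_1\|,\|u_k\|\le r$,*
$$f_k(x-u_1-u_k)-f_k(x)=-\Gamma(u_1)-\Gamma(u_k)+O(\eta)(D_1+D_k+h^2).$$

*Proof.* Put $u=u_1+u_k$, $z=x-u$ and $\bar z=z/\|z\|$. The segment from $\bar z$ to $z$ lies within $4r$ of $x$, so (7) applies along it. Maximizers in (5) are subgradients of $f_k$. Therefore
$$f_k(z)-f_k(\bar z)=(1+O(\eta))(\|z\|-1)=-(1+O(\eta))\Gamma(u).$$
We have $\Gamma(u)=\Gamma(u_1)+\Gamma(u_k)-u_1^Tu_k$, and Lemma 1(i) gives $|\Gamma(u)|\le C(D_1+D_k)$. It remains to show
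$$|u_1^Tu_k|+|f_k(\bar z)-f_k(x)|\le C\eta(\rho_1+\rho_k+h^2).\tag{8}$$
We treat both terms as processes indexed by $w=(u_1,u_k)\in\mathbb R^{2m}$. Let $Q$ be an independent uniformly distributed orthogonal matrix.

For the first term, replace $\mathcal X_k$ by $Q\mathcal X_k$, which preserves the joint law, and condition on the data. The process $u_1^TQu_k$ has increments of subgaussian norm at most $Cr\|w-w'\|/\sqrt m$, by (F1).

For the second term, define $\varphi=\max\{f_k,1-\epsilon-10r\}$ on the unit sphere. On the event (6), $\varphi$ agrees with $f_k$ at $x$ and $\bar z$. Assume now only the first part of (6), which is a rotation invariant property of $\mathcal X^{(k)}$. By (7), the derivative of $\varphi$ along any great circle is $O(\eta)$ almost everywhere, so $\varphi$ is $C\eta$-Lipschitz. The matrix $\mathcal X^{(k)}$ has a rotation invariant law and is independent of $(x,\mathcal X_1,\mathcal X_k)$. We may therefore replace $\varphi$ by $\varphi\circ Q$ and condition on the data.

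The increments are bounded by Schechtman's argument [11]. Given $p=Q(\bar z+\bar z')/2$, the vector $q=Q(\bar z-\bar z')/2$ is uniform on a sphere of radius $\|\bar z-\bar z'\|/2$ in $p^\perp$. The function $\varphi(p+q)-\varphi(p-q)$ is odd and $C\eta$-Lipschitz in $q$. By concentration on the sphere, its subgaussian norm is at most $C\eta\|w-w'\|/\sqrt m$.

Restrict both processes to $\rho_1+\rho_k\le\rho$, and apply (F3) with $B=\rho/h$ and $t^2=2\log n$. Each supremum is at most $C\eta(\rho/h)\sqrt{\log n/m}\le C\eta\rho$, except with probability $2n^{-2}$. A union bound over $k$ and the $O(\log d)$ dyadic values $\rho\in[h^2,4]$ gives (8). ∎

Now we prove Theorem 1.

*Proof for $\xi<1$.*

**Step 1: an upper bound on each gain.** Apply Lemma 2 to each class with $u=a_0h$ and $a=a_0$. For $k>1$, use $p=m$ and $t=2\log n$. For $k=1$, work inside the class subspace with $p=d$ and $t=\log d$. Since $\Gamma(u)\le v^Tu+\frac12\|x-v\|^2$ for every $v$, we obtain from (4), w.h.p. for all $k$ and all coefficients,
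$$\Gamma(u_k)\le a_0\rho_k+\Delta_k,\qquad \Delta_1\le d^{-c},\qquad \Delta_k+h^2\le Jh^2d^{-c_1}\quad(k>1),$$
where $c_1>0$ is fixed.

Set $E_k=\rho_k-\Gamma(u_k)$. Then $E_k\ge(1-a_0)\rho_k-\Delta_k$. Lemma 1(i) also gives
$$E_k\ge\tfrac12\|u_k\|^2-C\rho_k.\tag{9}$$
A suitable convex combination of these two bounds yields
$$E_k\ge cD_k-\Delta_k.\tag{10}$$

**Step 2: localization.** For each $k>1$, the pair $(\hat\beta_1,\hat\beta_k)$ minimizes the convex function
$$\Phi_k(\beta_1,\beta_k)=\rho_1+\rho_k+f_k(x-u_1-u_k)-f_k(x),$$
which vanishes at the origin. In the region of Lemma 3,
$$\Phi_k=E_1+E_k+O(\eta)(D_1+D_k+h^2).\tag{11}$$
The minimizer has $\rho_1+\rho_k\le f_1(x)\le2$. Suppose it has $\max\{\|u_1\|,\|u_k\|\}>r$, and scale it down until this maximum equals $r$. Convexity gives $\Phi_k\le0$ at the scaled point. But (10) and (11) give $\Phi_k\ge cr^2-O(d^{-c})>0$ there. Hence (11) applies at the minimizer.

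**Step 3: a trial point.** By Lemma 1(ii), we can fix $a>1$ so that w.h.p. $n_1(a)\ge Jd^{-c_1/2}$. Give these $n_1(a)$ observations the coefficients $\mathrm{sign}(t_i)\,h/\log d$, and set the rest of $\beta_1,\beta_k$ to zero. At this point $\rho_1$ equals
$$\rho_*=n_1(a)h^2/\log d .$$
Note that $\rho_*\le d^{-c}$ and that $\Delta_k+h^2=o(\rho_*)$ for $k>1$.

We have $a\rho_*\le x^Tu_1\le C\rho_*$. Given $x$, $W_1$ and the $t_i$, the vectors $x_i-t_ix$ of class 1 are independent and centered. The part of $u_1$ orthogonal to $x$ therefore has expected squared norm at most $\rho_*/\log d$. Thus $\|u_1\|^2=o(\rho_*)$ w.h.p., and (11) gives
$$\min\Phi_k\le-(a-1-o(1))\rho_*\quad\text{for every }k>1.\tag{12}$$

**Step 4: comparison.** From now on, all quantities are evaluated at $\hat\beta$. The inequality $\Phi_k(\hat\beta_1,\hat\beta_k)\le\Phi_k(\hat\beta_1,0)$, together with (10) and (11), gives
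$$D_k\le O(\eta)D_1+o(\rho_*)\qquad(k>1).$$
Substituting this into (11) and (12), and using $E_k\ge-\Delta_k$, gives
$$E_1\le-c\rho_*+O(\eta)D_1.\tag{13}$$
By (9) and (13), $D_1\le C\rho_1$. Consequently
$$\Gamma(u_1)=\rho_1-E_1\ge c(\rho_1+\rho_*),\qquad\max_{k>1}\Gamma(u_k)\le C\max_{k>1}\rho_k=o(\rho_1+\rho_*).$$
So the magnitude rule selects class 1.

Finally, (10) and (13) give $h\|\hat\beta_1\|_1\le C\Delta_1\to0$, whereas $h\|\hat\beta\|_1\ge f_k(x-u_1-u_k)\ge1-\epsilon-o(1)$. ∎

*Proof for $\xi>1$.* Let $v$ be a maximizer for $f_1(x)$, chosen as a function of $x$ and the wrong classes. By (7), w.h.p. $\|v-x\|=O(\eta)$. Given $x$, the observations of class 1 are independent of $v$, and their law is invariant under rotations fixing $x$. By (F1), w.h.p. they all satisfy
$$|v^Tx_i|\le(1+O(\eta))|t_i|+O\big(\eta\sqrt{\log N/m}\big)<h .$$
The last step holds because $\max|t_i|=(\xi^{-1/2}+o(1))h$ in class 1, by Lemma 1(i).

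Every feasible $\beta$ with $\beta_1\ne0$ thus has
$$h\|\beta\|_1>v^T\mathcal X\beta\ge v^Tx-\epsilon\|v\|=f_1(x),$$
and is not optimal. Hence $\hat\beta_y=0$ w.h.p.

Return to the original labels. At most $m$ classes have nonzero contributions, so a class with zero contribution can be output only if its label is at most $m+1$. The label $y$ is uniform, and $K/m=N^{(\xi+o(1))m/d-1}\to\infty$. Therefore the error tends to one. ∎

### Theorem 2 Proof

If $\xi>1$, Lemma 1(ii) and (iii) show that w.h.p. no observation of the correct class is screened. The magnitude rule then errs w.h.p., by the preceding paragraph. For the angle rule, note that $\sum_kx^Tu_k$ is the squared norm of the projection of $x$ on the screened columns, which is positive. Thus
$$\text{the angle rule errs whenever }x^Tu_1\le0.\tag{14}$$
This proves the third claim.

Assume from now on that $\xi\le1$. Let $j_k$ be the number of screened observations in class $k$. By Lemma 1, w.h.p. the screening cutoff is $(1+o(1))h$, every screened observation has $|t_i|\asymp h$, and
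$$j_1\le Jd^{o(1)},\qquad \max_{k>1}j_k\le C+Ne^{-a_0^3\lambda}.\tag{15}$$
If $\xi<1$, then also $j_1=Jd^{o(1)}$. In all cases every $j_k$ is at most $d^{1-c}$. We next put the regression into Gaussian form.

**Lemma 4.** *There are a $\sigma$-field $\mathcal F$, determining $x$ and the screened set, and $\mathcal F$-measurable numbers $\tau_k\ge0$ such that w.h.p. $\tau_k^2\asymp j_kh^2$ for all $k$. On an $\mathcal F$-measurable event of high probability, the contributions $(u_k)$ have the same conditional law as those obtained by regressing $x$ on the columns of*
$$x\sigma^T+G .$$
*Here $G$ has $s$ independent standard Gaussian columns in $x^\perp$, grouped into blocks $G_k$ of $j_k$ columns. The vector $\sigma$ vanishes except at the first position $(k)$ of each nonempty block. There $\sigma_{(k)}=\tau_kR_k$, where $R_k$ is the distance from the first column of $G_k$ to the span of its other columns.*

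*Proof.* Write the screened columns of class $k$ as $x\mathbf t_k^T+Z_k$, with $x^TZ_k=0$. Decompose their latent vectors as $\alpha_iw_k+(1-\alpha_i^2)^{1/2}V_i$, where $w_k=W_k^Tx/\|W_k^Tx\|$ and $V_i\perp w_k$. Screening is determined by $x$, the $W_k$ and the $\alpha_i$. Given these, the $V_i$ are independent uniform unit vectors in $w_k^\perp$. With $S=\mathrm{diag}((1-\alpha_i^2)^{1/2})$,
$$Z_k^TZ_k=(1-\|W_k^Tx\|^2)\alpha\alpha^T+SV^TVS .$$
For $k=1$, the first term vanishes and $\alpha_i=O(h)$. For $k>1$, (15) gives $\|\alpha\|^2\le Cj_k\lambda/d=o(1)$. By (F2), w.h.p. all the matrices $Z_k^TZ_k$ have their eigenvalues in $[1/2,2]$. Hence
$$\tau_k^2:=\mathbf t_k^T(Z_k^TZ_k)^{-1}\mathbf t_k\asymp j_kh^2 .$$

Let $\mathcal F$ be generated by $x$, all $t_i$, and all $Z_k^TZ_k$. Given $x$, we may apply to each class a separate orthogonal map fixing $x$, without changing the joint law or these variables. So, given $\mathcal F$, the matrices $Z_k(Z_k^TZ_k)^{-1/2}$ are independent uniform orthonormal frames in $x^\perp$. After an $\mathcal F$-measurable change of basis, the screened span of class $k$ is
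$$\mathrm{span}(\tau_kx+q_1,q_2,\dots,q_{j_k})$$
for a uniform frame $(q_i)$. Generate this frame by Gram–Schmidt from $G_k$, treating the first column last. The span is then that of block $k$ of $x\sigma^T+G$.

Almost surely, any $m$ or fewer training observations with at most $d$ from each class are linearly independent. The contributions therefore depend only on these spans. ∎

We work conditionally on $\mathcal F$ in this Gaussian model, and write $\beta$ for its coefficients. Thus
$$u_k=\sigma_{(k)}\beta_{(k)}x+G_k\beta_k .$$
Since $R_k^2\sim\chi^2_{m-j_k}$, define $\bar\sigma$ by replacing $R_k$ with $\sqrt{m-j_k}$. Put $e=\sigma-\bar\sigma$ and $\delta=\sqrt{\log m/m}$. Then w.h.p.
$$|e_i|\le C\delta\bar\sigma_i,\qquad\bar\sigma_{(k)}^2\asymp j_k\lambda,\qquad\|\bar\sigma\|^2\asymp m\lambda.\tag{16}$$
The vector $e$ depends on $G$. We handle this by *sign symmetry*: multiplying the blocks $G_k$ by independent random signs preserves the law of $G$ and leaves $e$ unchanged.

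**Lemma 5.** *Suppose $\nu=m-s\ge d^c$, and let $\kappa=\|\bar\sigma\|/\sqrt\nu$. On a suitable extension of the probability space, there are a standard Gaussian vector $\zeta\in\mathbb R^s$ and a scalar $A$ such that w.h.p. $A=(1+o(1))\|\bar\sigma\|^2$ and, uniformly in $i$,*
$$A\beta_i=(1+o(1))\bar\sigma_i+\kappa(\zeta_i+o(1)).$$

*Proof.* Let $M=(G^TG)^{-1}$. The normal equations give $A\beta=\nu M\sigma$, where $A=\nu+\nu\sigma^TM\sigma$.

The law of $M$ is invariant under orthogonal conjugation. Apply (F4) in a basis starting with $w=\bar\sigma/\|\bar\sigma\|$ to get
$$M\bar\sigma=\frac1{\chi_\nu^2}\Big(\bar\sigma+\frac{\|\bar\sigma\|}{\chi_{\nu+1}}(\zeta-ww^T\zeta)\Big).$$
W.h.p. the two chi variables have relative fluctuations $O(\sqrt{\log m/\nu})$, and $|w^T\zeta|+\max_i|\zeta_i|=O(\sqrt{\log m})$. So $\nu M\bar\sigma$ has the asserted form.

By (F4), w.h.p. $M_{ii}\le2/\nu$ and $|M_{il}|\le C\sqrt{\log m}\,\nu^{-3/2}$ for all $i\ne l$. In the sum $(Me)_i=\sum_kM_{i,(k)}e_{(k)}$, bound the term from the block containing $i$ directly. By sign symmetry, the other terms may be given independent signs. Hoeffding's inequality and (16) then give, w.h.p. for all $i$,
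$$\nu|(Me)_i|\le C\delta(\bar\sigma_i+\kappa\log m).$$
This is within the asserted error. It also gives
$$\nu|\sigma^TM\sigma-\bar\sigma^TM\bar\sigma|=\nu|(\sigma+\bar\sigma)^TMe|\le C\|\bar\sigma\|^2\Big(\delta+\frac{\log^{3/2}m}{\sqrt\nu}\Big).$$
The estimate of $A$ follows, because $\nu\bar\sigma^TM\bar\sigma=(1+o(1))\|\bar\sigma\|^2$ and $\nu=o(\|\bar\sigma\|^2)$. ∎

Now we prove the first two claims of Theorem 2.

*Proof for $\xi+b<1$.* Here $\nu\ge d^{1-b-o(1)}$, so Lemma 5 applies. Put $B=A\beta/\kappa$ and
$$\mu_k=\bar\sigma_{(k)}/\kappa\asymp\sqrt{j_k\nu/m}.$$
By (4) and (15),
$$\mu_1^2=N^{1-\xi-b+o(1)}\ge d^c,\qquad j_k\le d^{-c}j_1,\qquad\mu_k\le d^{-c}\mu_1\quad(k>1).\tag{17}$$
W.h.p. every block of $\zeta$ has norm $\sqrt{j_k}+O(\sqrt{\log m})$. Lemma 5 therefore gives, for every nonempty block,
$$B_{(k)}=(1+o(1))\mu_k+O(\sqrt{\log m}),\qquad\|B_k\|^2\le C(j_k+\log m).\tag{18}$$
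Looking only at the coordinates after the first, it also gives
$$\|B_k\|^2\ge j_k/2\quad\text{if }j_k\ge\log^2m.\tag{19}$$

By (F2), $\|G_k\beta_k\|^2=(1+o(1))m\|\beta_k\|^2$ uniformly in $k$. Hence
$$\cot\theta(x,u_k)=\frac{\sigma_{(k)}\beta_{(k)}}{\|G_k\beta_k\|}=(1+o(1))\,\tau_k\frac{B_{(k)}}{\|B_k\|}.$$
For $k=1$, this is at least $ch\mu_1$. For $k>1$ with $j_k<\log^2m$, it is at most $2\tau_k\le Ch\log m$. For the remaining $k>1$, (18) and (19) bound it by $Ch(\mu_k+\sqrt{\log m})$. By (17), class 1 has the smallest angle w.h.p. ∎

*Proof for $\xi+b>1$.* By (14), we may assume $j_1\ge1$. Let $\gamma$ be the least squares coefficient vector of column $(1)$ of $G$ on the other columns. Use primes to denote vectors with entry $(1)$ removed.

The coefficient $\beta_{(1)}$ has the sign of
$$\sigma_{(1)}-\gamma^T\sigma'.\tag{20}$$
For $s<m$, this follows from (F4), because $\beta$ is a positive multiple of $M\sigma$. For $s=m$, the equations $G\beta=0$ and $\sigma^T\beta=1$ give $\beta=(1,-\gamma^T)^T/(\sigma_{(1)}-\gamma^T\sigma')$.

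Put $\kappa'=\|\bar\sigma'\|/\sqrt{m-s+1}$. By (F4), $\gamma^T\bar\sigma'/\kappa'$ has a Student distribution. It is symmetric, with density bounded by one. By (15) and (16), w.h.p.
$$\sigma_{(1)}^2/\kappa'^2\le Cj_1(m-s+1)/m\le N^{1-\xi-b+o(1)}\to0 .$$
By sign symmetry, the terms of $\gamma^Te'$ may be given independent signs. W.h.p. their squares sum to at most $C\delta^2\sum_i\gamma_i^2(\bar\sigma_i')^2$, which is $O_P(\delta^2\kappa'^2)$ by (F4). Thus $\gamma^Te'=o_P(\kappa')$.

It follows that (20) is negative with probability tending to $1/2$. In that case $x^Tu_1<0$, and the angle rule errs by (14). ∎

### Theorem 3 Proof

We continue with (17)–(19). Since $\sigma_{(k)}^2=O(j_k\lambda)=o(m)$, we have $\|u_k\|^2=(1+o(1))m\|\beta_k\|^2$. Therefore
$$\frac{2A}{\kappa^2}\,\Gamma(u_k)=(2+o(1))\mu_kB_{(k)}-(1+o(1))\frac mA\|B_k\|^2,\qquad\frac mA\asymp\frac1\lambda.\tag{21}$$
For $k=1$, the first term is of order $j_1\nu/m$, and the subtracted term is of order $j_1/\lambda$. Their ratio is of order $\nu\lambda/m$.

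For $k>1$, the absolute value of the right side of (21) is at most
$$C\Big(\mu_k^2+\log m+\frac{j_k+\log m}{\lambda}\Big)=o\Big(\frac{j_1\nu}m+\frac{j_1}\lambda\Big),$$
uniformly in $k$. Classes with no screened observation have zero gain.

In both cases of the theorem, it follows that w.h.p. $|\Gamma(u_1)|>|\Gamma(u_k)|$ for all $k>1$. If $\nu\lambda/m\to\infty$, then $\Gamma(u_1)>0$ and class 1 has the smallest residual. If $\nu\lambda/m\to0$, then $\Gamma(u_1)<0$ and class 1 has the largest residual. ∎
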